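\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{\Large Homodyne compressed sensing for any number of modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Homodyne tomography of $k$ modes with at most $N$ photons each requires $n=(N+1)^k$ settings of the local oscillator phases. We prove that $2r+1$ explicit settings determine every state of rank at most $r$ and finite photon number among all quantum states. The count depends on neither the number of modes nor the photon number, and it is optimal. We also bound the amplification of noise, uniformly over low-rank states within a given cutoff. For fixed $N$, it is $n^{O(\log\log n)}$ with $O(r\log^4n)$ random settings, and polynomial in $n$ with $O(rn^\varepsilon)$ random settings, for any fixed $\varepsilon>0$. For fixed $N$ and $r$, a structured set of $k(\log k)^{O(1)}$ settings gives polynomial amplification, and hence certified tomography from a number of copies polynomial in $n$. Some positive power of $n$ is unavoidable with fewer than $e^{k/8}$ settings. No incoherence or genericity of the state is assumed.
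\end{abstract}

\section{Introduction}

Quantum compressed sensing reconstructs a state of low rank from few measurement settings \cite{gross,liu}. For light, the standard measurement is homodyne detection. A setting is a choice of one phase for each mode, and it yields a whole probability distribution. An arbitrary state of one mode with at most $N$ photons requires $N+1$ settings \cite{leonhardt,sych}. For $k$ modes this becomes $(N+1)^k$, so the need for compression grows quickly with the number of modes.

Ohliger, Nesme, Gross, Liu and Eisert \cite{ohliger} extended compressed sensing to continuous variables. They observed numerically that few homodyne settings suffice for low-rank multimode states, and left a proof as an open problem. Their theorems treat one expectation value per setting. They also rely on an incoherence parameter which, for product measurements, generally grows exponentially with the number of modes.

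We solve this problem with an argument that does not use incoherence.
\begin{enumerate}
\item We find the \emph{exact number of settings}. To determine every state of rank at most $r$ and finite photon number among all states, $2r+1$ settings are necessary and sufficient (Theorem~\ref{thm:exact}). In particular, three settings determine every such pure state, on any number of modes.

\item We prove \emph{universal stability} within a photon cutoff of dimension $n$, using $O(r\log^4n)$ random settings (Theorem~\ref{thm:stable}). For a fixed cutoff $N$ per mode, noise is amplified by at most $n^{O(\log\log n)}$. The bound is polynomial in $n$ if the total photon number is also limited to $k^{1-c}$, or if $O(rn^\varepsilon)$ settings are used.

\item We find the \emph{optimal order of noise amplification}. With $k(N\log 8k)^{O(\log 2r)}$ settings it is $e^{O(kN)}$, and no set of fewer than $e^{k/8}$ settings does better than $e^{\Omega(kN)}$ (Theorem~\ref{thm:optimal}).

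\item We obtain \emph{certification} from finite statistics. It assumes the photon cutoff but nothing about the rank of the measured state (Corollary~\ref{cor:cert}).
\end{enumerate}

For homodyne data, the closest earlier result is due to Jaming \cite{jaming}, who proved uniqueness among pure states for classes that include finite Hermite expansions. Some restriction of this kind is needed. Three quadratures do not determine all pure states \cite{carmeli}, and neither does any finite number \cite{fang}. Homodyne shadow tomography \cite{gandhari,becker} has sample complexity guarantees, but draws new phases for every copy. The protocols of Ref.~\cite{aolita} certify particular known target states.

Our exact result adapts a known device: an extremal diagonal or antidiagonal of a low-rank matrix is sparse \cite{cubitt,forbes}. Chen et al.\ \cite{chen} and Kech \cite{kech} applied it to Hermitian matrices, to design measurements that identify low-rank states among all states (see also Ref.~\cite{baldwin}). This device gives no usable error bound, because the extremal antidiagonal can be arbitrarily small. Indeed, the stability constant is left unestimated in Ref.~\cite{kech}. Our main tool, Lemma~\ref{lem:key}, finds an antidiagonal that is both large and compressible. Its selection rule is modelled on the maximal term of Wiman--Valiron theory \cite{hayman}. In Section 5 we vary the measurement on some modes and condition on the outcomes of the others, an idea used for qubits in Ref.~\cite{huang}.

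Section 2 describes the measurement. Sections 3, 4 and 5 prove the three theorems, and Section 6 treats certification and losses. Three elementary estimates are collected in the appendix.

\section{Homodyne measurements}

We write $\|\cdot\|_p$ for Schatten norms and $\|\cdot\|_{\ell_p}$ for vector norms. Logarithms are natural, and $C$ is an absolute constant that may change from line to line. The rank bound $r$ is a positive integer. For $u\in\mathbb N_0^k$ we put $|u|=\sum_iu_i$, $u!=\prod_iu_i!$ and $\tau^u=\prod_i\tau_i^{u_i}$.

\subsection{Settings and condition numbers}

For integers $1\le N\le E\le kN$, let
\[
\Omega=\{u\in\mathbb N_0^k:\ u_i\le N\text{ for all }i,\ |u|\le E\},\qquad n=|\Omega|.
\]
Let $\HH_{N,E}$ be the span of the Fock states $\ket u$ with $u\in\Omega$. The main case is $\HH_N=\HH_{N,kN}$, where $n=(N+1)^k$. A state has \emph{finite photon number} if it is supported on some $\HH_N$.

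The setting $\theta\in\RR^k$ measures the commuting quadratures $a_ie^{-\ii\theta_i}+a_i^\dagger e^{\ii\theta_i}$. Let $\gamma$ be the standard Gaussian measure. Let $\He_u$ be the products of monic Hermite polynomials, so that the $h_u=\He_u/\sqrt{u!}$ are orthonormal in $L^2=L^2(\gamma)$. In a state $\rho$, the outcome has density
\begin{equation}\label{eq:q}
q_\theta^\rho(x)=\sum_{u,v}\rho_{uv}\,e^{-\ii(u-v)\cdot\theta}h_u(x)h_v(x)
\end{equation}
with respect to $\gamma$. We extend this linearly to Hermitian operators $\Delta$. For a finite set $\Theta$ of settings, put
\[
d_\Theta(\Delta)=\max_{\theta\in\Theta}\|q_\theta^\Delta\|_{L^1}\le\|\Delta\|_1 .
\]
Thus $d_\Theta(\sigma-\rho)$ is twice the largest total variation distance between the outcome distributions of $\sigma$ and $\rho$.

\begin{definition}[Condition number]
The condition number $\kappa_r(\Theta)$ on $\HH_{N,E}$ is the smallest $\kappa$ such that $\|\Delta\|_1\le\kappa\,d_\Theta(\Delta)$ for all Hermitian $\Delta$ on $\HH_{N,E}$ with at most $r$ negative eigenvalues.
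\end{definition}

If $\sigma\ge0$ and $\rho$ has rank at most $r$, then $\sigma-\rho$ is nonnegative on $\ker\rho$ and has at most $r$ negative eigenvalues. So $\kappa_r$ compares a low-rank state with competitors of any rank. We will often use that the map $\Delta\mapsto V^\dagger\Delta V$ cannot increase the number of negative eigenvalues.

Gaussian hypercontractivity \cite{janson} states that $\|q\|_{L^4}\le3^{D/2}\|q\|_{L^2}$ for polynomials of total degree $D$. Together with H\"older's inequality $\|q\|_{L^2}\le\|q\|_{L^1}^{1/3}\|q\|_{L^4}^{2/3}$, it gives, on $\HH_{N,E}$,
\begin{equation}\label{eq:hyper}
\|q_\theta^\Delta\|_{L^2}\le9^E\|q_\theta^\Delta\|_{L^1}.
\end{equation}

\subsection{The moment matrix}

With $\Delta$ we associate two Hermitian matrices indexed by $\Omega$,
\begin{equation}\label{eq:M}
A_{uv}=\frac{\Delta_{uv}}{\sqrt{u!\,v!}},\qquad
M_{uv}=\sum_{l\in\mathbb N_0^k}\frac{(u+l)!\,(v+l)!}{u!\,v!\,l!}\,A_{u+l,v+l}.
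\end{equation}
Entries with an index outside $\Omega$ are zero. Up to factorials, $M$ lists the normally ordered moments. Define commuting matrices $D_i$ on $\CC^\Omega$ by $(D_iz)_u=(u_i+1)z_{u+e_i}$. They have operator norm at most $N$, and
\begin{equation}\label{eq:exp}
M=e^{\LL}(A),\qquad \LL(A)=\sum_{i=1}^kD_iAD_i^\dagger .
\end{equation}
In particular, $\Delta\mapsto M$ is a bijection of the Hermitian matrices.

Insert the identity $\He_u\He_v=\sum_ll!\binom ul\binom vl\He_{u+v-2l}$ into (\ref{eq:q}). The result is
\begin{equation}\label{eq:f}
q_\theta^\Delta=\sum_sf_s(\theta)\He_s,\qquad
f_s(\theta)=e^{-\ii s\cdot\theta}\sum_vM_{s-v,v}\,e^{2\ii v\cdot\theta}.
\end{equation}
We call the vector $(M_{s-v,v})_{v\in\Omega}$ the \emph{antidiagonal} $s$ of $M$. Each setting provides one Fourier sample of every antidiagonal. Orthogonality and (\ref{eq:hyper}) give
\begin{equation}\label{eq:sample}
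\sqrt{s!}\,|f_s(\theta)|\le9^Ed_\Theta(\Delta)\qquad(\theta\in\Theta).
\end{equation}
On $\HH_N$, the antidiagonal $s=(N,\dots,N)$ has $n$ real parameters, and $f_s(\theta)$ is one real number. This is why unrestricted tomography needs $n$ settings.

\section{Exact reconstruction}

\begin{definition}[Regular and spread settings]
A set $\Theta$ of $m$ settings is \emph{regular} if no nonzero sum $\sum_vc_ve^{2\ii v\cdot\theta}$, $v\in\mathbb N_0^k$, with at most $m$ terms vanishes on $\Theta$. It is \emph{spread} if, for each mode $i$, the lines $e^{\ii\theta_i}\RR$ with $\theta\in\Theta$ cut the complex plane into sectors of opening less than $\pi/2$.
\end{definition}

Almost every choice of $m$ settings is regular. Indeed, regularity asks that countably many determinants do not vanish, and each is a nonzero trigonometric polynomial in the settings.

\begin{example}[Explicit settings]
Let $p_i$ be the $i$th prime and $\omega_i=\frac\pi4(1+p_i^{-1/2})$. For $m\ge3$, the set $\{0,\omega,\dots,(m-1)\omega\}$ is regular and spread.
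\end{example}

Here $\pi,\omega_1,\dots,\omega_k$ are rationally independent, so the determinants are Vandermonde determinants with distinct nodes $e^{2\ii v\cdot\omega}$. The first three settings leave gaps $\omega_i$, $\omega_i$ and $\pi-2\omega_i$, all below $\pi/2$.

\begin{theorem}[Exact number of settings]\label{thm:exact}
Let $k$ be arbitrary, and let $\rho$ be a state of rank at most $r$ and finite photon number.
\begin{enumerate}
\item[(a)] Any regular set of $2r+1$ settings determines $\rho$ among all states of finite photon number. If the set is also spread, it determines $\rho$ among all states.
\item[(b)] Any regular set of $2r$ settings determines $\rho$ among the states of finite photon number and rank at most $r$.
\item[(c)] Both counts are optimal. For any set of $2r$ settings in (a), or $2r-1$ settings in (b), uniqueness fails for a pair of states with at most $2r$ photons.
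\end{enumerate}
\end{theorem}

The data fix the trace, and a Hermitian matrix with $\Tr\sigma=\|\sigma\|_1=1$ is a state. Hence the trace-norm minimization of Ref.~\cite{ohliger} recovers every state of rank at most $r$ within its cutoff from $2r+1$ uniformly random settings, with probability one.

\subsection{Competitors of finite photon number}

Let $\Theta$ be a regular set of $m$ settings. Let $\Delta\ne0$ be a finite Hermitian matrix with $d_\Theta(\Delta)=0$. Let $s$ be the lexicographically largest value of $u+v$ with $\Delta_{uv}\ne0$. By (\ref{eq:M}), the antidiagonals $s$ of $M$ and $A$ agree. By (\ref{eq:f}) and regularity, this antidiagonal has $p\ge m+1$ nonzero entries.

Let $u^1<\dots<u^p$ be their row indices. Since $\Delta$ is Hermitian, the map $u\mapsto s-u$ reverses this list. Thus $u^i+u^j=s$ for $i+j=p+1$, and $u^i+u^j>s$ for $i+j>p+1$. The principal submatrix $(\Delta_{u^iu^j})$ is therefore antitriangular and invertible, and it vanishes on the block of its last $\lfloor p/2\rfloor$ indices. The corresponding subspace meets the positive eigenspace only in zero. Hence
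\[
\operatorname{rank}\Delta\ge m+1,\qquad
\#\{\text{negative eigenvalues of }\Delta\}\ge\lfloor(m+1)/2\rfloor .
\]
Applied to $\Delta=\sigma-\rho$, this proves (b) and the first claim of (a).

\subsection{Arbitrary competitors}

\begin{lemma}[The data enforce the cutoff]
Let $\Theta$ be spread and let $\rho$ be a state on $\HH_N$. Every state $\sigma$ with the same outcome distributions on $\Theta$ is supported on $\HH_N$.
\end{lemma}

\noindent Proof: We follow the usual proof of Hardy's uncertainty principle. Passing to reduced states, we may assume $k=1$. Let $\phi$ be a unit eigenvector of $\sigma$ with positive eigenvalue, and put $\phi_\theta=\sum_j\phi_je^{-\ii j\theta}h_j$. For $\theta\in\Theta$, the function $|\phi_\theta|^2$ is bounded almost everywhere by a multiple of $q_\theta^\rho$. So $\phi_\theta(x)=O((1+|x|)^N)$.

The entire function $F(z)=\sum_j\phi_jz^j/\sqrt{j!}$ satisfies $|F(z)|\le e^{|z|^2/2}$. For real $y$,
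\[
F(ye^{-\ii\theta})=\int\phi_\theta(x)e^{xy-y^2/2}\,\md\gamma(x)=\int\phi_\theta(x+y)\,\md\gamma(x)=O((1+|y|)^N).
\]
These lines bound sectors of opening less than $\pi/2$. On the sector with bisector $e^{\ii\beta}$, the Phragm\'en--Lindel\"of principle shows that $F(z)/(z+e^{\ii\beta})^N$ is bounded. Hence $F$ is a polynomial of degree at most $N$. \qed

This completes the proof of (a).

\subsection{Optimality}

Take any $m$ settings, and let $\vartheta_1,\dots,\vartheta_m$ be their phases on the first mode. We leave the other modes in the vacuum. Define a matrix $M$ of size $m+1$, supported on the antidiagonal $m$, by
\[
\sum_{u+v=m}M_{uv}z^u\bar z^v=\prod_{j=1}^m\operatorname{Im}(e^{\ii\vartheta_j}z).
\]
It is nonzero and Hermitian. Setting $z=e^{-\ii\vartheta_j}$ shows that $f_m(\vartheta_j)=0$. The corresponding $\Delta$ thus has vanishing data, and in particular trace zero.

The normalized positive and negative parts of $\Delta$ are distinct states with equal data. Their ranks add up to at most $m+1$. For $m=2r$, one of them has rank at most $r$. For $m=2r-1$, the formula $A=e^{-\LL}(M)$ shows that $\Delta_{uv}=0$ whenever $u,v\ge r$. A Hermitian matrix of size $2r$ with such a zero block has at most $r$ eigenvalues of each sign, so both states have rank at most $r$. This proves (c). \qed

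\section{Universal stable reconstruction}

The next theorem has a parameter $t$, which trades the number of settings against the condition number.

\begin{theorem}[Stability with random settings]\label{thm:stable}
Let $t\ge2$ and $R=9re^{8k/t}$. Draw $m\ge CR\log^4n$ settings independently and uniformly from $[0,\pi)^k$. With probability at least $1-1/n$, the condition number on $\HH_{N,E}$ satisfies
\begin{equation}\label{eq:kappa}
\kappa_r(\Theta)\le2\sqrt R\;t^{14NE}.
\end{equation}
In particular, taking $t=8k$, one gets $\kappa_r(\Theta)\le10\sqrt r\,(8k)^{14NE}$ from $O(r\log^4n)$ settings.
\end{theorem}

Fix $N$ and $c,\varepsilon\in(0,1)$, and let $r\le n$. As $k$ grows, the theorem gives the following bounds.
\begin{center}
\begin{tabular}{llll}
space & $t$ & settings & condition number\\ \hline
$\HH_N$ & $8k$ & $O(r\log^4n)$ & $n^{O(\log\log n)}$\\
$\HH_N$ & $16/\varepsilon$ & $O(rn^\varepsilon)$ & $n^{O(\log(2/\varepsilon))}$\\
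$\HH_{N,E}$ with $E\le k^{1-c}$ & $8k$ & $O(r\log^4n)$ & $n^{O(1/c)}$
\end{tabular}
\end{center}
The last line uses $n\ge\binom kE\ge k^{cE}$.

\subsection{A large and compressible antidiagonal}

\begin{lemma}[Reduction to sparse recovery]\label{lem:key}
Let $\Delta$ be Hermitian on $\HH_{N,E}$ with at most $r$ negative eigenvalues. Let $t\ge2$ and $R=9re^{8k/t}$. Then some antidiagonal $b$ of the moment matrix satisfies both
\[
\|b\|_{\ell_1}\le\sqrt R\,\|b\|_{\ell_2}
\qquad\text{and}\qquad
\|\Delta\|_1\le\sqrt R\;t^{10NE}\,\|b\|_{\ell_2}.
\]
\end{lemma}

\noindent Proof: We rescale the Fock basis so that one antidiagonal dominates. This changes neither the number of negative eigenvalues nor the shape of any antidiagonal.

Let $\mu(s)$ be the $\ell_2$ norm of the antidiagonal $s$ of $M$. Choose $s\in\Omega+\Omega$ to maximize
\[
\mu(s)\,(Nt)^{|s|}\,t^{s\cdot s},
\]
and let $b$ be this antidiagonal. Put $\tau_i=Nt^{2s_i+1}$ and $Z=\tau^s\mu(s)$. Maximality gives, for every $s'$,
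\[
\tau^{s'}\mu(s')\le\mu(s)(Nt)^{|s|}\,t^{s\cdot s-s'\cdot s'+2s\cdot s'}=Z\,t^{-(s-s')\cdot(s-s')}.
\]
Since $\sum_{j\in\mathbb Z}t^{-j^2}\le1+3/t$, we obtain
\begin{equation}\label{eq:dominate}
\sum_{s'}\tau^{s'}\mu(s')\le e^{3k/t}Z .
\end{equation}

Let $T$ be the diagonal matrix with entries $\tau^u$, and put $M'=TMT$ and $A'=TAT$. The antidiagonal $s'$ of $M'$ is that of $M$ multiplied by $\tau^{s'}$. Each antidiagonal contains at most one diagonal entry. Writing $\diag$ for the diagonal part of a matrix, we get from (\ref{eq:dominate})
\[
\|M'\|_2\le e^{3k/t}Z,\qquad\|\diag M'\|_1\le e^{3k/t}Z .
\]

We now transfer these bounds to $A'$. Because $TD_iT^{-1}=D_i/\tau_i$, equation (\ref{eq:exp}) becomes
\[
M'=e^{\LL'}(A'),\qquad\LL'(X)=\sum_i\tau_i^{-2}D_iXD_i^\dagger .
\]
We have $\tau_i\ge Nt$, so $\LL'$ has norm at most $k/t^2$ in every Schatten norm. Thus $e^{\pm\LL'}$ have norm at most $K=e^{k/t^2}$. They also commute with $\diag$. It follows that
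\[
\|A'\|_2\le Ke^{3k/t}Z,\qquad|\Tr A'|\le\|\diag A'\|_1\le Ke^{3k/t}Z .
\]
The matrix $A'$ is congruent to $\Delta$, so its negative part $A'_-$ has rank at most $r$. Therefore
\begin{equation}\label{eq:nuclear}
\|A'\|_1=\Tr A'+2\|A'_-\|_1\le|\Tr A'|+2\sqrt r\,\|A'\|_2\le3\sqrt r\,Ke^{3k/t}Z .
\end{equation}

An antidiagonal meets each row and each column at most once. Its $\ell_1$ norm is thus the pairing of the matrix with a partial isometry, and is at most the trace norm. Using $K^2\le e^{k/t}$, we find
\[
\tau^s\|b\|_{\ell_1}\le\|M'\|_1\le K\|A'\|_1\le\sqrt R\,Z=\sqrt R\,\tau^s\|b\|_{\ell_2}.
\]
This is the first claim.

For the second, note that $\Delta=WA'W$, where $W$ is diagonal with entries $\sqrt{u!}/\tau^u\le1$. So (\ref{eq:nuclear}) gives $\|\Delta\|_1\le\sqrt R\,\tau^s\|b\|_{\ell_2}$. Finally, $|s|\le2E$, $s\cdot s\le4NE$ and $Nt\le t^N$. Hence $\tau^s=(Nt)^{|s|}t^{2s\cdot s}\le t^{10NE}$. \qed

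\subsection{Choice of the settings}

By Lemma~\ref{lem:key}, inequality (\ref{eq:sample}) and $9^E\le t^{4NE}$, the bound (\ref{eq:kappa}) holds for every $\Theta$ with the following property:
\begin{equation}\label{eq:sampling}
\max_{\theta\in\Theta}\Bigl|\sum_{v\in\Omega}b_ve^{2\ii v\cdot\theta}\Bigr|\ge\tfrac12\|b\|_{\ell_2}
\quad\text{whenever}\quad\|b\|_{\ell_1}\le\sqrt R\,\|b\|_{\ell_2}.
\end{equation}

Let $\Phi$ be the $m\times n$ matrix with entries $m^{-1/2}e^{2\ii v\cdot\theta}$. We use the restricted isometry theorem for bounded orthonormal systems \cite{rudelson}, \cite[Theorem 12.32]{foucart}. For $S\le n$ and $m\ge CS\log^4n$ uniformly random settings, it gives, with probability at least $1-1/n$,
\[
\tfrac12\|z\|_{\ell_2}^2\le\|\Phi z\|_{\ell_2}^2\le\tfrac32\|z\|_{\ell_2}^2
\quad\text{for all $z$ with at most $S$ nonzero entries.}
\]
Take $S=\min(n,\lceil100R\rceil)$. If $S=n$, then (\ref{eq:sampling}) is immediate. Otherwise, split $b$ into blocks $b^0,b^1,\dots$ of $S$ entries, in order of decreasing modulus. Then $\sum_{j\ge1}\|b^j\|_{\ell_2}\le\|b\|_{\ell_1}/\sqrt S\le\|b\|_{\ell_2}/10$, and so
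\[
\|\Phi b\|_{\ell_2}\ge\Bigl(\tfrac9{10}\sqrt{\tfrac12}-\tfrac1{10}\sqrt{\tfrac32}\Bigr)\|b\|_{\ell_2}\ge\tfrac12\|b\|_{\ell_2}.
\]
This implies (\ref{eq:sampling}) and proves Theorem~\ref{thm:stable}. \qed

There is also a criterion that can be checked directly. If all off-diagonal entries of $\Phi^\dagger\Phi$ have modulus at most $1/(2R)$, then $\|\Phi b\|_{\ell_2}^2\ge\|b\|_{\ell_2}^2-\|b\|_{\ell_1}^2/(2R)$, which implies (\ref{eq:sampling}). By Hoeffding's inequality and a union bound, $O(R^2\log n)$ random settings meet this criterion with positive probability. Taking $t=8k$ gives the following variant.

\begin{corollary}[Fewer settings for small rank]\label{cor:small}
There is a set of $O(r^2\log n)$ settings with $\kappa_r\le10\sqrt r\,(8k)^{14NE}$ on $\HH_{N,E}$.
\end{corollary}

\section{Optimal noise amplification}

On $\HH_N$, Corollary~\ref{cor:small} gives the condition number $\exp O(kN^2\log 8k)$. We now remove the factor $N\log8k$ from the exponent, at the price of a worse dependence of the number of settings on $r$.

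\begin{theorem}[Optimal condition number]\label{thm:optimal}
There are absolute constants $C,c>0$ such that the following holds on $\HH_N$ for all $k$, $N$ and $r$.
\begin{enumerate}
\item[(a)] Some set of at most $k\,(N\log8k)^{C\log2r}$ settings has $\kappa_r\le e^{CkN}$.
\item[(b)] For every set $\Theta$ with $1\le|\Theta|<e^{k/8}$, there are pure states $\rho_\pm$ with
\[
d_\Theta(\rho_+-\rho_-)\le2e^{-ckN},\qquad\|\rho_+-\rho_-\|_1\ge2\sqrt{1-e^{-2ckN}}.
\]
\end{enumerate}
\end{theorem}

For fixed $N$ and $r$, part (a) uses $k(\log k)^{O(1)}$ settings and gives a condition number polynomial in $n$. Part (b) shows that a positive power of $n$ cannot be avoided in this regime.

\subsection{Coherence on few modes controls all coherence}

Consider the kernel $\Delta(x,y)=\sum_{u,v}\Delta_{uv}h_u(x)h_v(y)$, whose $L^2$ norm is $\|\Delta\|_2$. Let $Q=[-\sqrt N,\sqrt N]$. For a polynomial $P$ in $d$ variables, of degree at most $2N$ in each, the appendix shows that
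\begin{equation}\label{eq:compare}
e^{-CNd}\|P\|_{L^2}\le\sup_{Q^d}|P|\le e^{CNd}\|P\|_{L^2}.
\end{equation}
Let $g_j$ be the maximum of $|\Delta(x,y)|$ over $x,y\in Q^k$ that differ in at most $j$ coordinates.

\begin{lemma}[Propagation of coherence]\label{lem:prop}
Let $\Delta$ be Hermitian on $\HH_N$ with at most $r$ negative eigenvalues, and let $\ell=\lceil16\log(2r+2)\rceil$. Then $g_k\le2^{36kN}g_\ell$.
\end{lemma}

\noindent Proof: It suffices to show that
\begin{equation}\label{eq:step}
g_j\le2^{9Nj}g_{\lfloor3j/4\rfloor}\qquad(\ell<j\le k),
\end{equation}
because the values of $j$ met when iterating from $j=k$ add up to at most $4k$.

Assume $g_j>0$. Choose a set $I$ of $j$ modes, and common values for the other coordinates, at which $g_j$ is attained. This leaves a polynomial $P(x,y)$ on $Q^I\times Q^I$ with maximum modulus $g_j$. Draw its $2j$ arguments independently as $\sqrt N\cos\varphi$, with $\varphi$ uniform on the circle. Up to a monomial, $P$ is then a polynomial of degree at most $2N$ in each of $2j$ variables $e^{\ii\varphi}$.

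Mahler's inequality \cite{mahler} bounds the sum of the moduli of the coefficients of a polynomial with partial degrees $d_i$ by $2^{\sum d_i}$ times its geometric mean on the torus. Hence $\mathbb E\log_2(g_j/|P|)\le4Nj$. This logarithm is nonnegative, so Markov's inequality gives
\begin{equation}\label{eq:large}
|P(x,y)|\ge2^{-8Nj}g_j
\end{equation}
with probability at least $1/2$.

There are $2r+2$ subsets of $I$ whose pairwise symmetric differences have size between $j/4$ and $3j/4$. Indeed, by Hoeffding's inequality, random subsets fail with probability less than $(2r+2)^2e^{-j/8}\le1$. For each subset, form a pair of points by exchanging $x_i$ and $y_i$ on that subset. Each pair has the same distribution as $(x,y)$. So for some $(x,y)$, at least $r+1$ of the pairs satisfy (\ref{eq:large}). Keep exactly $r+1$ of them. Any two points from different pairs differ in at most $3j/4$ coordinates.

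The matrix of kernel values at these $2r+2$ points has the form $V^\dagger\Delta V$, so it has at most $r$ negative eigenvalues. Write it as $G_0+G_1$, where $G_0$ holds the off-diagonal entries within pairs. Then $G_0$ has $r+1$ eigenvalues at most $-2^{-8Nj}g_j$. The entries of $G_1$ have modulus at most $g_{\lfloor3j/4\rfloor}$. Weyl's inequality forces
\[
2^{-8Nj}g_j\le(2r+2)\,g_{\lfloor3j/4\rfloor}.
\]
Since $2r+2\le2^j$, this proves (\ref{eq:step}). \qed

\subsection{Construction of the settings}

Let $B=\lceil N\log8k\rceil$. We choose blocks $J$ of modes so that every set of at most $\ell$ modes lies in some block. For each block we choose settings $\Theta_J$ on its modes, with condition number at most $e^{CkN}$. There are two cases.

If $k\ge2\ell B$, take blocks of size $w=\lceil k/B\rceil$, so that $2\ell\le w\le2k/B$. A random block contains a given set of $\ell$ modes with probability at least $(2B)^{-\ell}$. Hence $O((2B)^\ell\ell\log k)$ blocks suffice. On each block, Corollary~\ref{cor:small} provides $O(r^2k/\log8k)$ settings. Their condition number is at most $10\sqrt r\,(8w)^{14N^2w}\le e^{CkN}$, where we used $r\le e^\ell\le e^k$.

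If $k<2\ell B$, take all blocks of size $\min(k,\ell)$. There are at most $(2eB)^\ell$ of them. On each, use the full grid of $N+1$ equidistant phases per mode. It has at most $(N+1)^\ell$ settings and, by the appendix, condition number at most $e^{CkN}$.

Extend every setting by the phase $0$ outside its block, and let $\Theta$ be the union. In both cases $|\Theta|\le k(N\log8k)^{C\log2r}$.

Let $\Delta$ have at most $r$ negative eigenvalues, and let $x,y\in Q^k$ differ in at most $\ell$ coordinates. Choose a block $J$ containing these coordinates, and let $z$ be the common part of $x$ and $y$ outside $J$. The kernel $\Delta((\cdot,z),(\cdot,z))$ defines an operator $\Delta_z$ on the modes in $J$. It has the form $V^\dagger\Delta V$, so it too has at most $r$ negative eigenvalues. Its data for $\theta\in\Theta_J$ are the functions $q^\Delta_{(\theta,0)}(\cdot,z)$.

Apply (\ref{eq:compare}) in the variables outside $J$, integrate over those in $J$, and use (\ref{eq:hyper}). This gives $d_{\Theta_J}(\Delta_z)\le e^{CkN}d_\Theta(\Delta)$. By (\ref{eq:compare}) and the choice of $\Theta_J$,
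\[
|\Delta(x,y)|\le e^{CkN}\|\Delta_z\|_1\le e^{CkN}d_\Theta(\Delta).
\]
Thus $g_\ell\le e^{CkN}d_\Theta(\Delta)$. Also $\|\Delta\|_1\le\sqrt n\,\|\Delta\|_2\le e^{CkN}g_k$ by (\ref{eq:compare}). Lemma~\ref{lem:prop} now proves Theorem~\ref{thm:optimal}(a). \qed

\subsection{The lower bound}

We use a cat state whose two branches are told apart by every setting. For a vector $\phi$, write $\phi_\theta=\sum_u\phi_ue^{-\ii u\cdot\theta}h_u$. The appendix provides an absolute $c>0$ and, for each $N$, a single-mode unit vector $\phi$ with at most $N$ photons such that
\begin{equation}\label{eq:beta}
\beta(\theta):=\int|\phi_\theta(x)\phi_\theta(-x)|\,\md\gamma(x)\le e^{-4cN}\qquad(|\theta|\le\pi/4).
\end{equation}
The function $\beta$ has period $\pi$ and is at most $1$.

Draw $\varphi$ uniformly from $\{0,\pi/2\}^k$. For a given setting $\theta$, each difference $\theta_i-\varphi_i$ lies within $\pi/4$ of $\pi\mathbb Z$ with probability at least $1/2$. The probability that this happens for fewer than $k/4$ modes is at most $e^{-k/8}$. So some $\varphi$ has at least $k/4$ such modes for every $\theta\in\Theta$.

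Let $\chi=\bigotimes_ie^{\ii\varphi_ia_i^\dagger a_i}\phi$, and let $\chi'$ be its image under total parity. For all $\theta\in\Theta$,
\[
\int|\chi_\theta\chi'_\theta|\,\md\gamma=\prod_i\beta(\theta_i-\varphi_i)\le e^{-ckN}.
\]
In particular, the real number $\langle\chi|\chi'\rangle$ has modulus at most $e^{-ckN}$. The vectors $(\chi\pm\ii\chi')/\sqrt2$ are normalized, and their overlap has the same modulus. Their projectors $\rho_\pm$ satisfy $\rho_+-\rho_-=\ii(\ket{\chi'}\bra\chi-\ket\chi\bra{\chi'})$. Both claims of Theorem~\ref{thm:optimal}(b) follow. \qed

\section{Certification}

\subsection{Finite statistics}

Let $\sigma$ be any state on $\HH_{N,E}$. Measure each of the $m$ settings in $\Theta$ on $\nu$ independent copies. Put $\hat q_\theta=\sum_{s\in\Omega+\Omega}\hat c_{\theta,s}h_s$, where $\hat c_{\theta,s}$ is the sample mean of $h_s$. The residual of a candidate $\rho$ is
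\[
\res(\rho)=\max_{\theta\in\Theta}\|q_\theta^\rho-\hat q_\theta\|_{L^2}.
\]
Finding a state with residual at most $\delta$ is a semidefinite program.

\begin{corollary}[Certified reconstruction]\label{cor:cert}
Let $\kappa=\kappa_r(\Theta)$ and $\nu\ge mn^281^E/(p\delta^2)$. With probability at least $1-p$, both of the following hold.
\begin{enumerate}
\item[(a)] Every $\rho\ge0$ on $\HH_{N,E}$ of rank at most $r$ satisfies $\|\sigma-\rho\|_1\le\kappa\,(\delta+\res(\rho))$.
\item[(b)] If $\sigma$ has rank at most $r$, then states on $\HH_{N,E}$ with residual at most $\delta$ exist. Each is within $2\kappa\delta$ of $\sigma$ in trace norm, and its truncation to the $r$ largest eigenvalues has residual at most $(1+4\cdot9^E\kappa)\delta$.
\end{enumerate}
\end{corollary}

\noindent Proof: Each $\hat c_{\theta,s}$ is unbiased. By hypercontractivity and (\ref{eq:hyper}), its variance is at most $\|h_s\|_{L^4}^2\|q_\theta^\sigma\|_{L^2}/\nu\le81^E/\nu$. There are at most $mn^2$ coefficients, so Markov's inequality gives $\res(\sigma)\le\delta$ with probability at least $1-p$. On this event, both distance bounds follow from the definition of $\kappa$. The truncation is a best approximation of rank $r$ in trace norm, so it is within $4\kappa\delta$ of $\sigma$. Inequality (\ref{eq:hyper}) then bounds its residual. \qed

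Part (a) is an error bound that can be computed from the data, whatever the rank of $\sigma$. Part (b) ensures that this bound is small when the rank is low. Note that $n\ge2^{E/N}$. For fixed $N$, the number of copies is therefore polynomial in $n$ and the inverse accuracy whenever $m$ and $\kappa$ are polynomial in $n$.

\subsection{Losses and truncation}

A known detector efficiency $\eta>0$ replaces the outcome $x$ by $\sqrt\eta\,x+\sqrt{1-\eta}\,y$, with $y$ standard Gaussian. This map is injective on distributions, so Theorem~\ref{thm:exact} is unchanged. It multiplies $f_s$ by $\eta^{|s|/2}$. By the argument for (\ref{eq:hyper}), condition numbers grow by at most $(9/\eta)^E$. For fixed $N$ and $\eta$, this factor is polynomial in $n$.

Suppose next that $\sigma$ is only within trace norm $\xi$ of a state on $\HH_{N,E}$. For a state $\rho$ on $\HH_{N,E}$ of rank at most $r$, the triangle inequality gives
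\[
\|\sigma-\rho\|_1\le\kappa\,d_\Theta(\sigma-\rho)+(\kappa+1)\xi .
\]
Deviations of $\rho$ from rank $r$ enter in the same way. Our bounds are thus informative only when such model errors are small compared with $1/\kappa$.

\section{Summary}

We have shown that low rank removes the exponential growth of the number of homodyne settings with the number of modes.
\begin{itemize}
\item For exact data and finite photon number, the optimal number of settings is $2r+1$.
\item For a fixed cutoff per mode, $O(r\log^4n)$ random settings have condition number $n^{O(\log\log n)}$.
\item For a fixed cutoff per mode, a polynomial condition number is reached with $O(rn^\varepsilon)$ settings, or with $k(\log k)^{O(\log2r)}$ settings. A positive power of $n$ is unavoidable below $e^{k/8}$ settings.
\end{itemize}
The stability results are worst-case statements about scaling, and their constants are far from practical. We have not determined whether $r\,\mathrm{polylog}(n)$ settings can give a polynomial condition number on $\HH_N$ for all ranks.

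\section*{Appendix}

\subsection*{Proof of inequality (\ref{eq:compare})}

Cram\'er's bound gives $|h_j(x)|\le2e^{x^2/4}$. Expanding $P$ in the $h_u$ and using the Cauchy--Schwarz inequality, we get $\sup_{Q^d}|P|\le(2\sqrt{2N+1}\,e^{N/4})^d\|P\|_{L^2}$.

Conversely, the extremal property of Chebyshev polynomials, applied in each variable, gives
\[
|P(x)|\le\sup_{Q^d}|P|\ \prod_{i=1}^d\max\bigl(1,2|x_i|/\sqrt N\bigr)^{2N}.
\]
The square of each factor has Gaussian mean at most $1+64^N$, because $\int x^{4N}\md\gamma=(4N-1)!!\le(2N)^{2N}$.

\subsection*{The full grid of phases}

On $j$ modes, let $\Theta=\frac\pi{N+1}\{0,\dots,N\}^j$ and $D=9^{jN}d_\Theta(\Delta)$. The functions $e^{2\ii v\cdot\theta}$ with $v\in\{0,\dots,N\}^j$ are orthonormal for the uniform measure on $\Theta$. So (\ref{eq:f}) and (\ref{eq:sample}) give $|M_{uv}|\le D/\sqrt{u!\,v!}$. From $A=e^{-\LL}(M)$ we obtain
\[
|\Delta_{uv}|\le D\sum_l\sqrt{\binom{u+l}l\binom{v+l}l}\le D\,(N+1)^j\,2^{jN},
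\]
where $u+l$ and $v+l$ stay within the cutoff. Summing over $u$ and $v$ gives $\|\Delta\|_1\le e^{CjN}d_\Theta(\Delta)$.

\subsection*{Proof of inequality (\ref{eq:beta})}

The coherent state with amplitude $\sqrt N/2$ has a Gaussian outcome distribution with mean $\sqrt N\cos\theta$ and variance $1$. For this state, $\beta(\theta)=e^{-N\cos^2\theta/2}\le e^{-N/4}$ when $|\theta|\le\pi/4$. Its photon number is Poisson distributed with mean $N/4$, and exceeds $N$ with probability at most $e^{N/4}2^{-N}$. Its normalized truncation therefore differs from it by at most $\sqrt2\,e^{-N/5}$ in norm. For the truncation, $\beta(\theta)\le4e^{-N/5}\le e^{-N/10}$ when $N\ge14$.

For $N<14$, take $\phi=(\ket0+\ket1)/\sqrt2$. When $|\theta|\le\pi/4$, its outcome distribution has nonzero mean and so is not symmetric. The Cauchy--Schwarz inequality is then strict, and $\beta(\theta)<1$. By continuity, (\ref{eq:beta}) holds for all $N$ with a small enough $c$.

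\end{document}
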